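\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The $2e$ Barrier for Noise-Tolerant Uniform Recovery of Very Sparse Signals from Gaussian Measurements: First-Order Lower Bounds and Conditional Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex penalties such as the $s$-difference $R(x)-R(x^s)$ are meant to recover sparse signals from fewer measurements than the $\ell_1$ norm needs. We study this goal for an $M\times N$ Gaussian matrix with $M\sim\alpha s\ln(N/s)$, for decoders that tolerate a fixed relative level of worst-case noise, when $s/N$ is a sufficiently small constant. The global minimizer of the exact $s$-difference model recovers all $s$-sparse signals for every $\alpha>0$, whereas $\ell_1$ minimization has the Donoho--Tanner threshold $\alpha=2e$. We show that this constant is a computational limit. First, for $\alpha<2e$, no decoder that uses at most $cN$ matrix--vector products recovers all signals with probability tending to one, where $c>0$ does not depend on $N$. This covers that many products of forward-backward splitting with any penalty and any adaptive choice of parameters. Second, the same holds for every polynomial-time decoder, assuming that sparse principal component analysis with a negative spike has an unbounded statistical--computational gap. The proof hides a spiked instance inside a matrix whose law is contiguous to the Gaussian law. For one random binary signal, both results hold with the constant $2$, which again matches $\ell_1$ minimization.
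\end{abstract}

\begin{IEEEkeywords}
Sparse recovery, $s$-difference regularization, Donoho--Tanner threshold, average-case reduction, contiguity, first-order methods.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}
Compressed sensing asks for an $s$-sparse vector $x\in\R^N$ given
\begin{equation}\label{model}
b=Ax+\xi ,
\end{equation}
where $A\in\R^{M\times N}$ and $\xi$ is noise. The natural estimator solves
\begin{equation}\label{l0}
\min_z\ \tfrac12\|Az-b\|^2\quad\text{subject to}\quad\|z\|_0\le s .
\end{equation}
Sun, Tan, Li, Lei and Kuang [1], extending Gotoh, Takeda and Tono [2], replace the constraint by a penalty:
\begin{equation}\label{sdiff}
\min_z\ F(z)=\tfrac12\|Az-b\|^2+\rho\,\bigl(R(z)-R(z^s)\bigr).
\end{equation}
Here $z^s$ keeps the $s$ largest entries of $z$, and $R$ may be nonconvex and non-separable. For $R=\|\cdot\|_1$ the penalty is also called the trimmed lasso [3]. The paper [1] gives conditions under which (\ref{sdiff}) and (\ref{l0}) have the same solutions, and applies forward-backward splitting (FBS) with closed-form proximal maps. Its experiments show higher success rates than $\ell_1$ minimization. It closes by asking for adaptive rules for $s$ and $\rho$. How much can the best $R$ and the best rule gain over the $\ell_1$ norm?

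For Gaussian matrices the benchmark is due to Donoho and Tanner [4]. As $s/N\to0$, $\ell_1$ minimization needs about $2s\ln(N/s)$ measurements to recover one fixed signal (the weak threshold). It needs about $2e\,s\ln(N/s)$ to recover all signals with the same matrix (the strong threshold). The constant $2e$ comes from counting faces of a randomly projected cross-polytope, so it appears to be specific to the $\ell_1$ norm.

Some gains on the weak threshold are known. Reweighting helps for suitable amplitude distributions [5], nonconvex shrinkage gives small gains in message passing [6], and spatially coupled matrices give large ones [7]. On the other hand, there is evidence that the constant $2$ cannot be improved for binary signals and Gaussian matrices. Gamarnik and Zadik [8] found an overlap gap at this order of $M$. Bandeira et al.\ [9] proved a low-degree bound whose constant tends to $2$ when $s=N^{o(1)}$. Separable first-order methods with a bounded number of steps cannot beat Bayesian message passing [10], whose threshold in the sparse limit has the constant $2$ [11]. All these results concern a signal that is independent of $A$, so none of them reaches beyond the weak threshold.

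Reductions to sparse regression are known from negatively spiked principal component analysis (PCA) [12], [13], from lattice problems [14], and from small-set expansion [15]. They use correlated or worst-case matrices, or a regime in which the signal is not identifiable. To our knowledge, no earlier reduction gives either Donoho--Tanner constant, and no lower bound for general algorithms was known between the two thresholds.

\subsection{Contributions}
We take $M\sim\alpha s\ln(N/s)$, fix a relative level of worst-case noise that the decoder must tolerate, and then let $s/N$ be a sufficiently small constant.

First, we prove without any complexity assumption that for $\alpha<2e$, uniform recovery takes a number of products with $A$ and $A^T$ that grows linearly in $N$ (Theorem 1). For $\alpha>2e$ a number independent of $N$ suffices. The bound allows arbitrary computation between products, and it applies even if the decoder only has to output a vector correlated with the signal.

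Second, we prove that a polynomial-time uniform decoder at any $\alpha<2e$ would solve negatively spiked sparse PCA within a constant factor of the statistical sample size (Theorem 2). That is conjectured to be impossible. The conjecture contains no sharp constant; the value $2e$ is produced by the reduction.

Third, the same construction gives both lower bounds at the weak threshold $2$. It also shows that, under the same assumption, constant-factor approximation of (\ref{l0}) on Gaussian matrices becomes tractable exactly at $2e$ (Corollary 2).

The main step is Theorem 3: a spiked instance, together with a pointer to it, can be planted so that the matrix alone still looks Gaussian. Several tools are borrowed. Negative spikes were used for hardness by Bandeira, Kunisky and Wein [16], [17], and for certifying restricted isometries in [18]. Rejection sampling is a standard device in average-case reductions [19]. Contiguity is proved by a truncated second moment, as in [20]. Truncated likelihood ratios were used for matrix--vector lower bounds in [21].

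\subsection{Outline and notation}
Section II states the results. Section III gives the construction, and Section IV derives the lower bounds. Section V applies them to the $s$-difference model, and Section VI concludes.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\one_S$ for the indicator vector of a set $S$. The set $\mathcal B_s$ consists of the vectors in $\{0,1\}^N$ with exactly $s$ ones. Throughout,
\begin{equation}\label{scaling}
L=\ln(1/\kappa),\qquad s=\lfloor\kappa N\rfloor,\qquad M=\lfloor\alpha\kappa LN\rfloor ,
\end{equation}
where $\alpha>0$ and $\kappa\in(0,1)$ are fixed and $N\to\infty$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The symbols $o(1)$ and $o(N)$, and the phrase ``with high probability'' (w.h.p.), refer to $N\to\infty$, and all inequalities are meant for large $N$. The symbol $o_\kappa(1)$ denotes a quantity that tends to zero with $\kappa$. ``For small $\kappa$'' means for all $\kappa$ below a bound that depends only on $\alpha$ and on the level $\nu$ defined below. Running times count arithmetic operations on real numbers. Finally, put
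\begin{equation}\label{rate}
J(t)=\tfrac12(t-1-\ln t),\qquad\text{so that}\qquad \alpha J(2/\alpha)=1+\frac\alpha2\ln\frac{\alpha}{2e}.
\end{equation}

\section{Recovery thresholds for the $s$-sparse problem}

We ask very little of a decoder, which makes the lower bounds stronger.

\begin{Definition}
Let $0<\nu\le1$. A decoder $\mathcal D$ \emph{locates} $x$ on $A$ at level $\nu$ if, for every $\xi$ with $\|\xi\|\le\nu\sqrt M\|x\|$, the output $\hat x=\mathcal D(A,Ax+\xi)$ satisfies
\[
\ip{\hat x}{x}\ge\nu\|\hat x\|\|x\|>0 .
\]
Let $A$ be Gaussian. The decoder \emph{succeeds strongly} if w.h.p.\ it locates every $x\in\mathcal B_s$. It \emph{succeeds weakly} if w.h.p.\ it locates a uniformly random $x\in\mathcal B_s$ that is independent of $A$.
\end{Definition}

A guarantee of the usual form $\|\hat x-x\|\le C\|\xi\|/\sqrt M$, with $C\ge1$, implies that $x$ is located at level $1/(2C)$. We first record what can be achieved.

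\begin{Proposition}\label{global}
For every $\alpha>0$ there is $C_0=C_0(\alpha)\ge1$ such that, for small $\kappa$, a Gaussian matrix satisfies w.h.p.
\begin{equation}\label{rip}
C_0^{-1}\|h\|\le\|Ah\|/\sqrt M\le C_0\|h\|\qquad\text{for all $2s$-sparse }h .
\end{equation}
On this event, for all $s$-sparse $x$ and all $\xi$, every solution $\hat x$ of (\ref{l0}) obeys $\|\hat x-x\|\le2C_0\|\xi\|/\sqrt M$.
\end{Proposition}

See Appendix A for the proof. Let $a_i$ denote the columns of $A$. For $R=\|\cdot\|_1$ and $\rho>\|b\|\max_i\|a_i\|$, problems (\ref{l0}) and (\ref{sdiff}) have the same solutions [3]. So global minimization of the $s$-difference model succeeds strongly at every $\alpha>0$.

The next proposition is a stable form of the thresholds in [4]; see also [22]. We include a proof because we need constants that do not depend on $\kappa$.

\begin{Proposition}\label{lone}
Let $\alpha>2$. There are constants $C_1,C_2,\nu_0>0$, depending only on $\alpha$, such that the following holds for small $\kappa$. Let $\hat x$ minimize
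\begin{equation}\label{convex}
f(z)=\|z\|_1+C_1\sqrt{s/M}\,\|Az-b\| .
\end{equation}
For each $s$-sparse $x$, w.h.p.\ $\|\hat x-x\|\le C_2\|\xi\|/\sqrt M$ for all $\xi$. If $\alpha>2e$, this holds w.h.p.\ for all $s$-sparse $x$ at once. Moreover, $\lceil C_2/\kappa\rceil$ subgradient steps on $f$ give a decoder that succeeds weakly at level $\nu_0$, and strongly if $\alpha>2e$.
\end{Proposition}

See Appendix B for the proof.

A decoder \emph{uses $T$ products} if it is given $b$, $s$ and the dimensions, and learns about $A$ only through $T$ adaptively chosen products of the form $Ag$ or $A^Tf$. Its other computations are unrestricted.

\begin{Theorem}\label{main1}
Fix $\alpha>0$ and $0<\nu\le1$. For every small $\kappa$ there is $c=c(\alpha,\nu,\kappa)>0$ with the following properties.

1) If $\alpha<2e$, no decoder that uses at most $cN$ products succeeds strongly at level $\nu$.

2) If $\alpha<2$, no such decoder succeeds weakly at level $\nu$.
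\end{Theorem}

For general algorithms we need an assumption. Fix $p,\beta\in(0,1)$. In the \emph{spiked model}, $X\in\{0,1\}^n$ has independent Bernoulli$(p)$ entries,
\begin{equation}\label{spike}
v=\frac{X-p\one}{\sqrt D},\qquad D=np(1-p),
\end{equation}
and we observe an $m\times n$ matrix whose rows, given $v$, are independent $\mathcal N(0,I-\beta vv^T)$. In the exponentially unlikely case $\beta\|v\|^2\ge1$, the matrix is taken to be Gaussian.

\begin{Assumption}\label{pca}
For every $K>0$ and $\beta\in(0,1)$ there is $p_0>0$ with the following property. For each fixed $p<p_0$ and $m=\lceil Knp\ln(1/p)\rceil$, no randomized polynomial-time test distinguishes the spiked model from a Gaussian matrix with both error probabilities tending to zero as $n\to\infty$.
\end{Assumption}

Remark 1. Exhaustive search needs on the order of $np\ln(1/p)$ rows, while the spectral test needs $n/\beta^2$. Bandeira, Kunisky and Wein [16] proved that low-degree tests fail below the spectral threshold, and on this basis predicted hardness in that whole range. They use the prior (\ref{spike}) in [17]. Their prediction puts the ratio of the efficient to the statistical sample size at order $1/(p\ln(1/p))$. Assumption 1 says only that this ratio tends to infinity.

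\begin{Theorem}\label{main2}
Suppose Assumption 1 holds. Fix $\alpha>0$ and $0<\nu\le1$. For every small $\kappa$:

1) If $\alpha<2e$, no polynomial-time decoder succeeds strongly at level $\nu$.

2) If $\alpha<2$, no polynomial-time decoder succeeds weakly at level $\nu$.
\end{Theorem}

Remark 2. Some noise tolerance is necessary in Theorem 2, because lattice reduction recovers a binary signal from a single sufficiently precise measurement [23]. The level $\nu$ may be arbitrarily small, but it is fixed before $\kappa$. We take decoders to be deterministic; an independent random seed can be conditioned on throughout.

\section{Hiding a sparse signal in a Gaussian matrix}

A rough count explains the constant. There are about $e^{sL}$ supports, and each satisfies $\|A\one_S\|^2\approx\lambda Ms$ with probability about $e^{-MJ(\lambda)}$. Such supports should therefore exist when $\alpha J(\lambda)<1$. Their columns have inner product about $\sqrt{\lambda\alpha L}$ with $b/\|b\|$. If this is just below $\sqrt{2L}$, far more than $s$ other columns have the same inner product, and the support is hidden among them. By (\ref{rate}), both conditions can be met when $\alpha<2e$. We now turn this count into a reduction.

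\subsection{The construction}
Fix $\alpha<2e$ and $\nu$. The following constants do not depend on $\kappa$:
\begin{equation}\label{const}
\begin{gathered}
\sigma=\nu/4,\qquad\beta=1-\sigma^2,\qquad\lambda=\min\{1,2/\alpha\},\qquad a=\alpha(\lambda-\sigma^2)/2,\\
\delta=\nu^2/(48C_0^2),\qquad\eta=\delta^2/10 .
\end{gathered}
\end{equation}
Then $1/e<\lambda\le1$ and $0<a<1$, and (\ref{rate}) gives
\begin{equation}\label{gap}
\alpha J(\lambda)<1 .
\end{equation}
The remaining parameters are
\[
\tau=\sqrt{2aL},\qquad p=\kappa^{(1-a)/2},\qquad\pi_0=\kappa/p,\qquad
\pi(t)=\min\bigl\{1,(1+\eta)\pi_0e^{\tau t-\tau^2/2}\bigr\}.
\]
Given $n$, put $N=\lceil n/\pi_0\rceil$ and define $s,M$ by (\ref{scaling}). Thus $np=s+O(1)$. An input matrix $B\in\R^{M\times n}$ is transformed as follows.

\begin{enumerate}
\item Draw a uniform unit vector $u\in\R^M$ and an independent $z\sim\mathcal N(0,I_N)$. Put $\Pi=I-uu^T$.
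\item Mark each $i\le N$ independently with probability $\pi(z_i)$. Abort if fewer than $n$ indices are marked. Otherwise let $U$ be a uniformly random set of $n$ marked indices.
\item Form $G\in\R^{M\times N}$ by placing the columns of $B$ on $U$ and fresh Gaussian columns elsewhere.
\item Output
\begin{equation}\label{output}
A=uz^T+\Pi G,\qquad b=pA\one_U .
\end{equation}
\end{enumerate}

We regard $X$ and $v$ as vectors in $\R^N$ supported on $U$. Let $S$ be the support of $X$, and put
\[
k=|S|,\qquad w_S=A\one_S/\sqrt k .
\]
Since $\one_S-p\one_U=\sqrt D\,v$ and $Av$ is short, $b$ is a noisy measurement of $\one_S$. It is computed without knowing $S$.

Let $\PP$ be the joint law when $B$ comes from the spiked model. Let $\QQ$ be the joint law when $B$ is Gaussian and independent of $X$. Under $\QQ$, the matrix $A$ is Gaussian and independent of $u$, and $z=A^Tu$. (After an abort we use fresh columns for all of $G$.) If there is no abort and $\sigma_v^2:=1-\beta\|v\|^2>0$, the likelihood ratio of $(A,u,U,X)$ under $\PP$ and $\QQ$ is
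\begin{equation}\label{lr}
\ell=\sigma_v^{-(M-1)}\exp\Bigl(-\frac{\beta}{2\sigma_v^2}\|\Pi Av\|^2\Bigr).
\end{equation}

\subsection{The law of the matrix and the signal}
Let $\bar\tau$ be the mean of $z_i$ given that $i$ is marked, and put
\[
\lambda_\kappa=\frac{\bar\tau^2}{\alpha L}+\sigma^2+\beta p .
\]
Let $\Omega$ be the event that there is no abort and
\begin{equation}\label{omega}
|k-s|\le N^{3/4},\qquad
\Bigl|\frac{\|w_S\|^2}{M}-\lambda_\kappa\Bigr|\le N^{-1/4},\qquad
\|Av\|^2\le2\sigma^2M,\qquad
\|\Pi A\one_U\|^2\le2Mn .
\end{equation}
The first condition alone implies $\|v\|^2=1+o(1)$ and $\ip{v}{\one_S}^2/k=1-p+o(1)$.

\begin{Lemma}\label{typical}
We have $\sqrt L\,(\lambda_\kappa-\lambda)=o_\kappa(1)$. For small $\kappa$, $\PP(\Omega)\to1$.
\end{Lemma}
\begin{IEEEproof}
Let $\varphi$ be the standard normal density. Then
\[
\varphi(\tau+y)\,\pi(\tau+y)=(1+\eta)\pi_0\,\varphi(y)\min\{1,e^{-\tau(y-y_*)}\},
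\qquad y_*=\frac{(1-a)L/2-\ln(1+\eta)}{\tau}.
\]
As $\kappa\to0$ we have $y_*\to\infty$. By dominated convergence, an index is marked with probability $(1+\eta-o_\kappa(1))\pi_0$, and $\bar\tau-\tau=o_\kappa(1)$. So for small $\kappa$ there is w.h.p.\ no abort. The first claim follows from $\lambda=\tau^2/(\alpha L)+\sigma^2$.

Given the marks, $U$ and $X$, the $z_i$ with $i\in U$ are independent and identically distributed with mean $\bar\tau$. Hence $\ip{u}{w_S}^2/M=(\sum_{i\in S}z_i)^2/(kM)$ tends to $\bar\tau^2/(\alpha L)$. Given $u$, $U$ and $X$, for any fixed $y$ the variable $\|\Pi Gy\|^2$ has the law
\[
\bigl(\|y\|^2-\beta\ip{v}{y}^2\bigr)\chi^2_{M-1}.
\]
Taking $y=\one_S/\sqrt k$ gives the second condition in (\ref{omega}), since all relative fluctuations are of order $N^{-1/2}$. Taking $y=\one_U$ gives the fourth. Taking $y=v$ gives the third, because $\ip{z}{v}$ has bounded second moment. The first is binomial concentration.
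\end{IEEEproof}

For a set $S_0$, let $h_{S_0}(A)=\E_\QQ[\ell\,1_\Omega1_{S=S_0}\mid A]$. This is the density of the measure $\PP(A\in\cdot\,,S=S_0,\Omega)$ with respect to the Gaussian law.

\begin{Proposition}\label{dom}
For small $\kappa$ and every set $S$ of size $k$,
\begin{equation}\label{domination}
h_S(A)\le\binom Nk^{-1}\exp\bigl(3\eta s+MJ(\lambda_\kappa)\bigr).
\end{equation}
Moreover, $h_S(A)=0$ unless the first two conditions of (\ref{omega}) hold.
\end{Proposition}
\begin{IEEEproof}
The last claim holds by definition, so assume those two conditions and write $w=w_S$. We have
\[
\frac{\one_S}{\sqrt k}=\sqrt{\frac Dk}\,v+\frac{p}{\sqrt k}\one_U,\qquad\frac Dk\to1-p,\qquad\frac{p^2n}{k}\to p .
\]
On $\Omega$ this gives $\|\Pi w\|\le\|\Pi Av\|+2\sqrt{pM}$. Since $\|\Pi Av\|\le\sqrt M$, we get $\|\Pi w\|^2\le\|\Pi Av\|^2+8\sqrt p\,M$. By (\ref{lr}), on $\Omega$,
\begin{equation}\label{d1}
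\ell\le\sigma^{-(M-1)}\exp\Bigl(-\frac{\beta}{2\sigma^2}\|\Pi w\|^2\Bigr)\exp\Bigl(\frac{4\sqrt p\,M}{\sigma^2}+o(N)\Bigr).
\end{equation}
The right side does not depend on $U$.

For $S$ to be the support, all its elements must be marked. So, given $A$ and $u$, the $\QQ$-probability of this support is at most
\begin{equation}\label{d2}
p^k(1-p)^{n-k}\prod_{i\in S}\pi(z_i)\le(1+\eta)^k\kappa^k(1-p)^{n-k}\exp\Bigl(\tau\sqrt k\ip uw-\frac{k\tau^2}{2}\Bigr).
\end{equation}
Multiply (\ref{d1}) and (\ref{d2}), and average over $u$. The factors that depend on $u$ give
\[
r(w)=\E_u\Bigl[\sigma^{-(M-1)}\exp\Bigl(\tau\sqrt k\ip uw-\frac{k\tau^2}{2}-\frac{\beta}{2\sigma^2}\|\Pi w\|^2\Bigr)\Bigr].
\]
Because $\beta/\sigma^2=\sigma^{-2}-1$, this is the density, relative to $\mathcal N(0,I_M)$, of
\[
W=(\tau\sqrt k+g_0)u+\sigma\Pi g,
\]
where $g_0\in\R$ and $g\in\R^M$ are independent and standard normal. Both laws are rotation invariant. Hence $r(w)$ is the ratio of the densities of $\|W\|^2$ and $\chi_M^2$ at the point $\|w\|^2$. The first density is at most $\sigma^{-2}$, as $\|W\|^2$ has an independent summand $\sigma^2\chi^2_{M-1}$. The second is $\exp(-MJ(\lambda_\kappa)+o(N))$ by Stirling's formula. Thus $r(w)\le\exp(MJ(\lambda_\kappa)+o(N))$.

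Finally, $\binom Nk\le(eN/k)^k$ and $np=s+O(1)$ give $\binom Nk\kappa^k(1-p)^{n-k}\le e^{ps+o(N)}$. Altogether,
\[
\ln\Bigl[\binom Nk h_S(A)\Bigr]\le MJ(\lambda_\kappa)+s\Bigl(\eta+p+\frac{4\alpha\sqrt p\,L}{\sigma^2}\Bigr)+o(N).
\]
Since $p$ is a positive power of $\kappa$, the coefficient of $s$ is at most $2\eta$ for small $\kappa$.
\end{IEEEproof}

\subsection{Contiguity}
We need one estimate for two overlapping supports.

\begin{Lemma}\label{pair}
Let $w,w'\in\R^M$ be jointly normal, each standard, with $\E\,w{w'}^T=qI$ and $0\le q\le1$. For $1/e\le\lambda\le1$ and $\epsilon\ge0$,
\[
\Pr\bigl(\|w\|^2+\|w'\|^2\le2M(\lambda+\epsilon)\bigr)\le\exp\bigl(-(2-q)MJ(\lambda)+2\epsilon M\bigr).
\]
\end{Lemma}
\begin{IEEEproof}
Put $y=1/\lambda-1$, $d=2-q$ and $\theta=dy/2$, so that $0\le\theta\le2$. By Chernoff's bound, the probability is at most
\[
e^{\theta M(\lambda+\epsilon)}\bigl((1+\theta)^2-\theta^2q^2\bigr)^{-M/2}.
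\]
Since $d(1+q)\ge2$ and $1\le d\le2$, Taylor's theorem gives
\[
(1+\theta)^2-\theta^2q^2=1+dy+\frac{d^2(1-q^2)}4y^2\ge1+dy+\frac{d(d-1)}2y^2\ge(1+y)^d=\lambda^{-d}.
\]
It remains to note that $\theta\lambda+\frac d2\ln\lambda=-dJ(\lambda)$.
\end{IEEEproof}

\begin{Theorem}\label{contig}
Let $\alpha<2e$. For small $\kappa$ and every measurable set $\mathcal E$ of matrices,
\[
\PP(A\in\mathcal E)\le\frac3\sigma\sqrt{\QQ(A\in\mathcal E)}+o(1),
\]
where the $o(1)$ term does not depend on $\mathcal E$. In particular, every property that a Gaussian matrix has w.h.p.\ also holds w.h.p.\ for the planted matrix.
\end{Theorem}
\begin{IEEEproof}
Put $h=\sum_Sh_S$. By Lemma \ref{typical} and the Cauchy--Schwarz inequality, it suffices to show $\E_\QQ h^2\le9/\sigma^2$. Under $\QQ$, take two copies $(u,U,X)$ and $(u',U',X')$ that are independent given $A$. Then
\[
\E_\QQ h^2=\E[\ell\ell'1_\Omega1_{\Omega'}].
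\]
We split this expectation according to $Q=\ip v{v'}$, at the value
\[
t_0=\min\Bigl\{\frac12,\frac{1-a}{8\alpha}\Bigr\}.
\]

1) \emph{The part with $|Q|\le t_0$.} Condition on $u,u',A^Tu,A^Tu',U,U',X,X'$. In an orthonormal basis of $\{u,u'\}^\perp$, the other $M-2$ rows of $A$ are still independent and standard normal. Keeping only these rows in the exponent of (\ref{lr}) increases $\ell$ and $\ell'$. For one such row $g$, a Gaussian integral gives
\[
\frac1{\sigma_v\sigma_{v'}}\E\exp\Bigl(-\frac{\beta\ip gv^2}{2\sigma_v^2}-\frac{\beta\ip g{v'}^2}{2\sigma_{v'}^2}\Bigr)=(1-\beta^2Q^2)^{-1/2}\le e^{Q^2}.
\]
The size conditions on $S$ and $S'$ make the leftover factor $(\sigma_v\sigma_{v'})^{-1}$ at most $2/\sigma^2$. So this part is at most $2\sigma^{-2}\E[e^{MQ^2}1_{|Q|\le t_0}]$.

Given $U$ and $U'$,
\[
DQ=\sum_{i\in U\cap U'}(X_i-p)(X_i'-p)
\]
is a sum of independent centered terms, bounded by $1$, with total variance at most $Dp$. Let $H(y)=(1+y)\ln(1+y)-y$, and recall that $H(y)/y^2$ is decreasing. For $0\le t\le t_0$, Bennett's inequality gives
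\[
\Pr(|Q|\ge t)\le2e^{-DpH(t/p)}\le2\exp\Bigl(-t^2\frac{D}{t_0}\ln\frac{t_0}{ep}\Bigr)\le2e^{-2Mt^2}.
\]
The last step holds for small $\kappa$, because $\ln(1/p)/t_0\ge4\alpha L$. Integrating the tail gives $\E[e^{MQ^2}1_{|Q|\le t_0}]\le3$. This part is therefore at most $6/\sigma^2$.

2) \emph{The part with $|Q|>t_0$.} Let $j=|S\cap S'|$. Then
\[
DQ=j-p|S\cap U'|-p|S'\cap U|+p^2|U\cap U'| ,
\]
so $|DQ-j|\le3ps$ on $\Omega\cap\Omega'$. For small $\kappa$ this forces $j\ge t_0s/2$. The part is thus at most the sum of $\E_\QQ[h_Sh_{S'}]$ over pairs with $j\ge t_0s/2$.

Group the pairs by their sizes $k,k'$, which are $s+o(N)$, and by $j$. Among all pairs of sizes $k$ and $k'$, the fraction with intersection size $j$ is at most
\[
\binom kj(k'/N)^j\le e^{s-jL}.
\]
Under $\QQ$, the vectors $w_S$ and $w_{S'}$ have correlation $q=j/\sqrt{kk'}=j/s+o(1)$. Apply Proposition \ref{dom} to both factors, and Lemma \ref{pair} with $\epsilon=|\lambda_\kappa-\lambda|+N^{-1/4}$. The logarithm of the contribution of one group is at most
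\[
s-jL+6\eta s+2MJ(\lambda_\kappa)-(2-q)MJ(\lambda)+2\epsilon M
=-sL\Bigl[\frac js\bigl(1-\alpha J(\lambda)\bigr)-o_\kappa(1)\Bigr]+o(N).
\]
By (\ref{gap}) and $j/s\ge t_0/2$, the bracket is bounded below by a positive constant for small $\kappa$. There are at most $N^3$ groups, so this part is $o(1)$.
\end{IEEEproof}

\section{Complexity analysis}

We keep the parameters of Section III.

\begin{Proposition}\label{finds}
Let $\kappa$ be small. Suppose that, at level $\nu$, the decoder $\mathcal D$ succeeds strongly and $\alpha<2e$, or succeeds weakly and $\alpha<2$. Apply it to (\ref{output}). Then w.h.p.\ under $\PP$, its output satisfies
\[
\ip{\hat x}v\ge\frac\nu2\|\hat x\|>0 .
\]
\end{Proposition}
\begin{IEEEproof}
Let $\mathcal G(A)\subseteq\mathcal B_s$ be the set of signals that $\mathcal D$ locates on $A$. We first show that, w.h.p.\ under $\PP$,
\begin{equation}\label{near}
\|x-\one_S\|^2\le3\delta s\qquad\text{for some }x\in\mathcal G(A).
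\end{equation}

1) In the strong case, Theorem \ref{contig} gives $\mathcal G(A)=\mathcal B_s$ w.h.p. Since $|k-s|=o(N)$ on $\Omega$, (\ref{near}) follows.

2) In the weak case, let $\mathcal E$ be the set of matrices for which $\mathcal G(A)$ contains at least half of $\mathcal B_s$. Markov's inequality gives $\QQ(A\in\mathcal E)\to1$, so $\PP(A\in\mathcal E)\to1$ by Theorem \ref{contig}.

Fix $A\in\mathcal E$. For a uniformly random set of size $s$, let $d$ be the least number of exchanges of elements needed to reach the support of a member of $\mathcal G(A)$. Exposing the $s$ elements one at a time gives a martingale for $d$ with differences bounded by $1$. As $\Pr(d=0)\ge1/2$, Azuma's inequality yields $\E d\le\sqrt{2s\ln2}$, and then
\[
\Pr(d>\delta s)\le e^{-\delta^2s/2+o(N)}.
\]
A uniform set of size $k$ can be coupled with one of size $s$ so that they differ in $|k-s|$ elements. Hence, for $|k-s|\le N^{3/4}$, the same bound holds for the fraction of sets of size $k$ that violate (\ref{near}).

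Here $\lambda=1$, so Lemma \ref{typical} gives $J(\lambda_\kappa)=o_\kappa(1)/L$. Thus $MJ(\lambda_\kappa)\le\eta s$ for small $\kappa$. By Proposition \ref{dom},
\[
\PP\bigl(\Omega,\ A\in\mathcal E,\ (\ref{near})\text{ fails}\bigr)\le N\exp\bigl(4\eta s-\delta^2s/2+o(N)\bigr)\to0 .
\]

3) By Theorem \ref{contig}, (\ref{rip}) also holds w.h.p.\ under $\PP$. Take $x$ as in (\ref{near}). The vector $x-\one_S$ has at most $3\delta s$ nonzero entries, and $C_0\sqrt{3\delta}=\nu/4$. So on $\Omega$,
\[
\|b-Ax\|\le\sqrt D\,\|Av\|+\|A(\one_S-x)\|\le(2\sigma+\nu/4)\sqrt{Ms}\le\nu\sqrt M\|x\| .
\]
Since $x$ is located, $\ip{\hat x}{x/\sqrt s}\ge\nu\|\hat x\|>0$. Also $\|\one_S/\sqrt s-v\|^2\to2-2\sqrt{1-p}\le2p$. Hence $\|x/\sqrt s-v\|\le\nu/4+2\sqrt p\le\nu/2$ for small $\kappa$, and the claim follows.
\end{IEEEproof}

Since $v$ is supported on $U$, the unit vector $g=\hat x_U/\|\hat x_U\|\in\R^n$ then satisfies
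\begin{equation}\label{corr}
\ip gv\ge\nu/2\qquad\text{w.h.p.}
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{main2}]
Suppose such a decoder exists. Put $K=5\alpha/(1-a)$. Neither $K$ nor $\beta$ depends on $\kappa$, so $p<p_0(K,\beta)$ for small $\kappa$. Since
\[
\frac{2M}{np\ln(1/p)}\to\frac{4\alpha}{1-a}<K,
\]
the input in Assumption 1 contains two disjoint blocks $B$ and $B'$ of $M$ rows each. Run the construction and the decoder on $B$. Answer ``spiked'' if $g$ is defined and
\[
\|B'g\|^2\le(1-\beta\nu^2/8)M .
\]
For a Gaussian input, $\|B'g\|^2$ has the law $\chi^2_M$ given $g$, so this answer has probability $o(1)$. For a spiked input, its law given $g$ and $v$ is $(1-\beta\ip gv^2)\chi_M^2$. By (\ref{corr}), the answer is then ``spiked'' w.h.p. This polynomial-time test contradicts Assumption 1.
\end{IEEEproof}

For Theorem 1 we prove the required hardness directly.

\begin{Proposition}\label{query}
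For every $\beta\in(0,1)$ there is $\gamma_0$ with the following property. Fix $p\in(0,1/2]$ and $\gamma>\gamma_0$, and let $B$ follow the spiked model with $n/m\to\gamma$. There is $c'>0$ such that the unit vector $g$ returned by any algorithm using at most $c'n$ products with $B$ and $B^T$ satisfies $\ip gv^2\le p$ w.h.p.
\end{Proposition}

See Appendix C for the proof.

\begin{IEEEproof}[Proof of Theorem \ref{main1}]
In (\ref{output}), the vector $b$ and each product with $A$ or $A^T$ can be computed from one product with $B$ or $B^T$. Moreover, $n/M\to1/(\alpha pL)$. For small $\kappa$ this limit exceeds $\gamma_0(\beta)$, and $p<\nu^2/4$. With $c=c'\pi_0/2$, a successful decoder that uses at most $cN$ products would give (\ref{corr}). This contradicts Proposition \ref{query}.
\end{IEEEproof}

\section{Extensions}

\subsection{Forward-backward splitting with adaptive parameters}
Consider the iteration
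\begin{equation}\label{fbs}
x^{[k+1]}\in\operatorname{prox}_{t_k\rho_kP_k}\bigl(x^{[k]}-t_kA^T(Ax^{[k]}-b)\bigr),\qquad P_k(z)=R_k(z)-R_k(z^{s_k}).
\end{equation}
The function $R_k$ and the numbers $s_k,\rho_k,t_k$ may depend in any way on $b$ and on the products computed so far. Each step uses two products, so Theorem 1 gives the following.

\begin{Corollary}
Fix $\nu$ and $\alpha<2e$. For small $\kappa$, no scheme of the form (\ref{fbs}) that uses at most $cN$ products, including its initialization, succeeds strongly at level $\nu$. This remains true if the proximal maps are supplied by an oracle.
\end{Corollary}

The same count applies to iterative hard thresholding, proximal DC algorithms and message passing. Methods that factor $A$, or that run for more than $cN$ products but in polynomial time, are covered by Theorem 2 under Assumption 1. The experimental protocol of [1] is of this second kind.

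\subsection{Approximating the objective}
Call an algorithm a $\Gamma$-approximation if, w.h.p.\ over a Gaussian $A$, it returns for every $b$ an $s$-sparse $z$ with $\|Az-b\|\le\Gamma r_*$. Here $r_*=\min_{\|x\|_0\le s}\|Ax-b\|$.

\begin{Corollary}
1) If $\alpha>2e$ and $\kappa$ is small, minimizing (\ref{convex}) and keeping the $s$ largest entries is a $\Gamma$-approximation with $\Gamma=1+2C_0C_2$.

2) Suppose Assumption 1 holds. If $\alpha<2e$ and $\Gamma\ge1$, then for all $\kappa<\kappa_0(\alpha,\Gamma)$ there is no polynomial-time $\Gamma$-approximation.
\end{Corollary}
\begin{IEEEproof}
1) Apply Proposition \ref{lone} to a solution $x$ of (\ref{l0}), with $\xi=b-Ax$. Then use $\|\hat x^s-x\|\le2\|\hat x-x\|$ and (\ref{rip}).

2) If $b=Ax+\xi$ with $x$ being $s$-sparse, then $\|A(z-x)\|\le(\Gamma+1)\|\xi\|$. By (\ref{rip}), the algorithm would succeed strongly at level $1/(2C_0(\Gamma+1))$, contrary to Theorem 2.
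\end{IEEEproof}

Remark 3. Part 2 carries over to (\ref{sdiff}) with $R=\|\cdot\|_1$ and $\rho>\|b\|\max_i\|a_i\|$. Indeed, if $F(z)\le\Gamma\min F$, then $F(z)\le\Gamma r_*^2/2$. As $r_*\le\|b\|$,
\[
\|Az^s-b\|\le\|Az-b\|+\max_i\|a_i\|\,\|z-z^s\|_1\le(\sqrt\Gamma+\Gamma/2)\,r_* .
\]

\section{Conclusion}
For Gaussian measurements, a fixed tolerance to worst-case noise, and $s/N$ tending to zero after $N\to\infty$, both Donoho--Tanner constants are computational thresholds. This is unconditional for decoders that use at most $cN$ matrix--vector products. For all polynomial-time decoders it rests on Assumption 1, which remains unproved. In this regime the global solution of the $s$-difference model improves on the $\ell_1$ norm by an unbounded factor, and decoders in these classes cannot realize any fixed part of that gain.

The results do not exclude gains of lower order, gains at the moderate sparsity of the experiments in [1], gains for particular signals with unequal amplitudes, or gains with designed matrices. Two questions remain open. One is whether the barrier at $2e$ persists for noiseless recovery of all real signals. The other is the exact threshold at each fixed $\kappa$.

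\appendices
\section{Proof of Proposition \ref{global}}
\begin{IEEEproof}
For small $\kappa$ we have $M\ge4s$, and there are at most $e^{4M/\alpha}$ sets $T$ of size $2s$. For each of them,
\[
\Pr\bigl(\|A_T\|>\sqrt M+\sqrt{2s}+t\bigr)\le e^{-t^2/2}.
\]
Taking $t=3\sqrt{M/\alpha}$ proves the upper bound in (\ref{rip}) with the constant $C=2+3/\sqrt\alpha$.

For $0<\epsilon<1$, the unit sphere of each $\R^T$ has an $(\epsilon/C)$-net with at most $(3C/\epsilon)^{M/2}$ points. A fixed unit vector satisfies $\|Ah\|\le2\epsilon\sqrt M$ with probability at most $(4\epsilon)^M$. The union bound over all nets is $(4e^{4/\alpha}\sqrt{3C\epsilon})^M$, which tends to zero for a small $\epsilon=\epsilon(\alpha)$. Together with the upper bound, this gives $\|Ah\|\ge\epsilon\sqrt M$ for all $2s$-sparse unit vectors.

The last claim follows from $\|A(\hat x-x)\|\le2\|\xi\|$.
\end{IEEEproof}

\section{Proof of Proposition \ref{lone}}
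We use two published facts.

(F1) Let $\mathcal C\subset\R^N$ be a closed convex cone that is not a subspace, and let $g$ be standard normal. There is an integer-valued random variable $V$, distributed according to the intrinsic volumes of $\mathcal C$, with two properties. The squared distance from $g$ to the polar cone $\mathcal C^\circ$ has the mixture law $\chi^2_V$, and $\Pr(\mathcal C\cap\ker A\ne\{0\})\le2\Pr(V>M)$. These are the conic Steiner and Crofton formulas [24], [25].

(F2) If $N\ge2M$, then w.h.p.\ every $y\in\R^M$ equals $Aw$ for some $w$ with $\|w\|_1\le C\|y\|/\sqrt{\ln(eN/M)}$, where $C$ is absolute. This is the Gaussian quotient property [26, Ch.\ 11].

\begin{IEEEproof}
Let $S$ be a set of size $s$ containing the support of $x$. Let $\varsigma\in\{\pm1\}^S$ agree with the signs of the nonzero entries of $x$. For $0<\epsilon<1$ consider
\[
\mathcal C=\{h:\ip{\varsigma}{h_S}+(1-\epsilon)\|h_{S^c}\|_1\le0\}.
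\]
With $t=\sqrt{2L}/(1-\epsilon)$, we have
\[
\operatorname{dist}(g,\mathcal C^\circ)^2\le\sum_{i\in S}(g_i-t\varsigma_i)^2+\sum_{i\notin S}\bigl(|g_i|-\sqrt{2L}\bigr)_+^2 .
\]
Put $\theta=2/\alpha<1$. By (F1) and Gaussian integration,
\[
\E\,\theta^{-V/2}=\E\exp\Bigl(\frac{1-\theta}2\operatorname{dist}(g,\mathcal C^\circ)^2\Bigr)
\le\theta^{-s/2}\exp\Bigl(\frac{1-\theta}{2\theta}st^2\Bigr)\bigl(1+\kappa\theta^{-1/2}\bigr)^N .
\]
Markov's inequality now gives
\[
\ln\Pr(\mathcal C\cap\ker A\ne\{0\})\le sL\Bigl[\frac\alpha2\ln\theta+\frac{1-\theta}{\theta(1-\epsilon)^2}\Bigr]+O_\alpha(s).
\]
At $\epsilon=0$ the bracket equals $-\alpha J(2/\alpha)$. This is negative, and it is below $-1$ when $\alpha>2e$. Fix $\epsilon=\epsilon(\alpha)$ that preserves the relevant strict inequality. There are $e^{sL+O(s)}$ pairs $(S,\varsigma)$. So for small $\kappa$, w.h.p.\ $\ker A$ meets $\mathcal C$ only at zero, and this holds for all pairs at once if $\alpha>2e$. On this event,
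\[
\|x+h\|_1-\|x\|_1\ge\epsilon\|h_{S^c}\|_1\qquad(h\in\ker A).
\]

For a general $h$, use (F2) to choose $w$ with $Aw=Ah$ and $\|w\|_1\le O_\alpha(1)\sqrt{s/M}\|Ah\|$. Applying the last display to $h-w$ gives
\[
\|x+h\|_1-\|x\|_1\ge\epsilon\|h_{S^c}\|_1-2\|w\|_1 .
\]
Split $S^c$ into blocks $T_1,T_2,\dots$ of size $s$, in order of decreasing $|h_i|$. Then $\sum_{j\ge2}\|h_{T_j}\|\le\|h_{S^c}\|_1/\sqrt s$, so (\ref{rip}) gives
\[
\|h\|\le C_0\|Ah\|/\sqrt M+(C_0^2+1)\|h_{S^c}\|_1/\sqrt s .
\]
Hence there are $c_1,C_1>0$, depending only on $\alpha$, such that $\|x+h\|_1-\|x\|_1\ge c_1\sqrt s\|h\|-C_1\sqrt{s/M}\|Ah\|$. With this $C_1$ in (\ref{convex}),
\begin{equation}\label{sharp}
f(x+h)-f(x)\ge c_1\sqrt s\,\|h\|-2C_1\sqrt{s/M}\,\|\xi\| .
\end{equation}
This proves the error bound.

Finally, $f$ is w.h.p.\ $\Lambda$-Lipschitz with $\Lambda=(1+3C_1)\sqrt N$. If the noise level is $\nu_0\le1/(2C_0)$, then $r=\|b\|/\sqrt M$ lies between $\|x\|/(2C_0)$ and $2C_0\|x\|$. Run $T$ subgradient steps from zero with step size $r/(\Lambda\sqrt T)$. The best iterate $z$ satisfies
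\[
f(z)-f(x)\le\frac{\Lambda(\|x\|^2+r^2)}{2r\sqrt T}.
\]
By (\ref{sharp}), $\|z-x\|\le O_\alpha(\nu_0+(\kappa T)^{-1/2})\|x\|$. This is at most $\|x\|/2$ when $\nu_0$ is small, $C_2$ is large and $T=\lceil C_2/\kappa\rceil$.
\end{IEEEproof}

\section{Proof of Proposition \ref{query}}
\begin{IEEEproof}
We may assume that the algorithm is deterministic, makes $T\le c'n+1\le m$ queries, and ends by querying $Bg$ for its output $g$. After $t$ queries, let $F_t\subseteq\R^m$ and $G_t\subseteq\R^n$ be the spans of the vectors multiplied by $B^T$ and by $B$. Writing $P$ for orthogonal projections, the transcript determines
\[
Y=P_{F_t}B\qquad\text{and}\qquad Z=P_{F_t^\perp}BP_{G_t}.
\]
We show that w.h.p.\ $\|P_{G_t}v\|^2\le p$ for all $t\le T$. In this proof $\QQ$ is the law under which $B$ is Gaussian, $\PP$ is the spiked law, and constants in $O(\cdot)$ depend only on $\beta$.

1) \emph{The likelihood of a transcript.} Under $\QQ$, the block $P_{F_t^\perp}BP_{G_t^\perp}$ is standard Gaussian given the transcript. This follows by induction on $t$ from rotation invariance. Consider the law with independent $\mathcal N(0,\Sigma)$ rows, and let $\bar\Sigma$ be the compression of $\Sigma$ to $G_t$. Integrating out the unseen block shows that the likelihood ratio of the transcript is
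\begin{equation}\label{trans}
\Lambda_\Sigma=(\det\Sigma)^{-d/2}(\det\bar\Sigma)^{-(m-d)/2}
\exp\Bigl(-\tfrac12\tr Y(\Sigma^{-1}-I)Y^T-\tfrac12\tr Z(\bar\Sigma^{-1}-I)Z^T\Bigr),
\end{equation}
where $d=\dim F_t$. In particular, $\E_\QQ\Lambda_\Sigma=1$. We write $\Lambda_v$ when $\Sigma=\Sigma_v=I-\beta vv^T$.

Call $v$ regular if $\|v\|^2\le2$ and $1-\beta\|v\|^2\ge(1-\beta)/2$. This holds w.h.p. Let $\mathcal A_t(v)$ be the event that $v$ is regular, $\|P_{G_t}v\|^2\le p$ and $\|Z\|\le4\sqrt m$.

2) \emph{The norm of $Z$.} Orthonormalize the vectors multiplied by $B$ into $g_1,g_2,\dots$. Under $\QQ$, when $g_j$ is queried, the part of $Bg_j$ orthogonal to the current space $F$ is a fresh standard normal vector. Complete it by an independent standard normal vector in $F$, and call the sum $w_j$. The $w_j$ are independent $\mathcal N(0,I_m)$ vectors, and $Zg_j=P_{F_t^\perp}w_j$. So $\|Z\|$ is at most the norm of an $m\times T$ Gaussian matrix, and $\QQ(\|Z\|>4\sqrt m)\le e^{-2m}$.

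If $v$ is regular and $\|P_{G_t}v\|^2\le p$, then (\ref{trans}) gives $\Lambda_v\le e^{O(T)}2^{m/2}\le e^m$ for small $c'$. Therefore
\begin{equation}\label{znorm}
\PP\bigl(v\text{ regular},\ \|P_{G_t}v\|^2\le p,\ \|Z\|>4\sqrt m\bigr)\le e^{-m}.
\end{equation}

3) \emph{Two spikes.} For regular $v,v'$ put $Q=\ip v{v'}$ and $V=[v\ v']$. Define $\Sigma$ by $\Sigma^{-1}=\Sigma_v^{-1}+\Sigma_{v'}^{-1}-I$. Woodbury's formula gives $\Sigma=I-VKV^T$, where
\[
K=\frac{\beta}{1-\beta^2Q^2}\begin{pmatrix}1&-\beta Q\\-\beta Q&1\end{pmatrix}=\beta I+O(|Q|).
\]
The eigenvalues of $\Sigma_v$, $\Sigma_{v'}$ and $\Sigma$, and hence those of their compressions, lie in $[(1-\beta)/4,1]$.

Write the three compressions as $I-E_1$, $I-E_2$ and $I-E$. On $\mathcal A_t(v)\cap\mathcal A_t(v')$, the matrices $E_1,E_2,E$ are supported on a common subspace of dimension at most two. They have norm $O(p)$, and $E=E_1+E_2+O(p|Q|)$. Each of the three satisfies the expansions
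\[
(I-E)^{-1}-I=E+O(p^2),\qquad\ln\det(I-E)=-\tr E+O(p^2).
\]
Now compare $\Lambda_v\Lambda_{v'}$ with $\Lambda_\Sigma$ using (\ref{trans}). The terms in $Y$ cancel exactly. The full determinants contribute a factor $e^{O(T)}$. The remaining terms contribute $e^{O(mp(|Q|+p))}$, since $\|Z\|^2\le16m$. Taking expectations, we obtain a constant $C=C(\beta)$ with
\begin{equation}\label{two}
\E_\QQ\bigl[\Lambda_v\Lambda_{v'}1_{\mathcal A_t(v)}1_{\mathcal A_t(v')}\bigr]\le\exp\bigl(CT+Cmp(|Q|+p)\bigr).
\end{equation}

4) \emph{The next query.} The transcript at time $t$ determines $G_{t+1}$. From it, choose a list of $5^T$ unit vectors that forms a $1/2$-net of the unit sphere of $G_{t+1}$. If $\|P_{G_{t+1}}v\|^2>p$, some vector $y$ of the list has $\ip yv>\sqrt p/2$. Fix a position in the list, and put
\[
\omega(v)=\Lambda_v1_{\mathcal A_t(v)}1_{\ip yv>\sqrt p/2},\qquad\zeta=\E_v\,\omega(v),
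\]
where $\E_v$ averages over the prior. The $\PP$-probability of the indicated event is $\E_\QQ\zeta$. Since $Q\le2$ for regular pairs,
\[
\frac p4\zeta^2\le\|\E_v\,\omega(v)v\|^2=\E_{v,v'}\bigl[\omega(v)\omega(v')Q\bigr]\le\frac p8\zeta^2+2\,\E_{v,v'}\bigl[\omega(v)\omega(v')1_{Q>p/8}\bigr].
\]
By (\ref{two}),
\[
\E_\QQ\zeta^2\le\frac{16}p\,e^{CT}\,\E_{v,v'}\bigl[e^{9CmpQ}1_{Q>p/8}\bigr].
\]
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{\theta Q}\le e^{\theta^2/n}$ for $0\le\theta\le D$. Take $\theta=np/32$ and $\gamma_0=576C$, so that $9Cmp\le\theta/2$. Then
\[
\E_{v,v'}\bigl[e^{9CmpQ}1_{Q>p/8}\bigr]\le e^{-\theta p/16+\theta^2/n}=e^{-np^2/1024}.
\]
Summing over the list gives
\[
\PP\bigl(\mathcal A_t(v),\ \|P_{G_{t+1}}v\|^2>p\bigr)\le\frac4{\sqrt p}\,5^Te^{CT/2}e^{-np^2/2048},
\]
which is exponentially small in $n$ when $c'$ is small. Summing this bound and (\ref{znorm}) over $t<T$ shows that w.h.p.\ there is no first time at which $\|P_{G_t}v\|^2$ exceeds $p$.
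\end{IEEEproof}

\section*{References}

[1] Y. Sun, X. Tan, X. Li, L. Lei, G. Kuang. Sparse optimization problem with $s$-difference regularization. arXiv preprint, May 2019.

[2] J. Gotoh, A. Takeda, K. Tono. DC formulations and algorithms for sparse optimization problems. Math. Program., 169, 2018.

[3] T. Amir, R. Basri, B. Nadler. The trimmed lasso: sparse recovery guarantees and practical optimization by the generalized soft-min penalty. SIAM J. Math. Data Sci., 3, 2021.

[4] D. L. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc., 22, 2009.

[5] M. A. Khajehnejad, W. Xu, S. Avestimehr, B. Hassibi. Improved sparse recovery thresholds with two-step reweighted $\ell_1$ minimization. arXiv:1004.0402, 2010.

[6] D. L. Donoho, I. Johnstone, A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. IEEE Trans. Inf. Theory, 59, 2013.

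[7] D. L. Donoho, A. Javanmard, A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. IEEE Trans. Inf. Theory, 59, 2013.

[8] D. Gamarnik, I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. Ann. Statist., 50, 2022.

[9] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. NeurIPS, 2022.

[10] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[11] G. Reeves, J. Xu, I. Zadik. All-or-nothing phenomena: from single-letter to high dimensions. IEEE CAMSAP, 2019.

[12] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. COLT, 2024.

[13] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. COLT, 2024.

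[14] A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. TCC, 2024.

[15] H. Lin, V. Mirrokni, D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[16] A. S. Bandeira, D. Kunisky, A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.

[17] A. S. Bandeira, D. Kunisky, A. S. Wein. Average-case integrality gap for non-negative principal component analysis. Mathematical and Scientific Machine Learning, 2021.

[18] Y. Ding, D. Kunisky, A. S. Wein, A. S. Bandeira. The average-case time complexity of certifying the restricted isometry property. IEEE Trans. Inf. Theory, 67, 2021.

[19] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[20] A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. Ann. Statist., 46, 2018.

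[21] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[22] W. Xu, B. Hassibi. Precise stability phase transitions for $\ell_1$ minimization: a unified geometric framework. IEEE Trans. Inf. Theory, 57, 2011.

[23] D. Gamarnik, I. Zadik. High dimensional linear regression using lattice basis reduction. NeurIPS, 2018.

[24] M. B. McCoy, J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. Discrete Comput. Geom., 51, 2014.

[25] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. Inf. Inference, 3, 2014.

[26] S. Foucart, H. Rauhut. A Mathematical Introduction to Compressive Sensing. Birkh\"auser, 2013.

\end{document}
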